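\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}

\title{On the Size of Networks with Smooth Trainable Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many neurons are needed to approximate $r$-smooth functions of $m\ge2$ variables to accuracy $\epsilon$ when every neuron may learn its own activation. The only constraints are a bound on the weights and a bound on the $C^s$ norms of the activations, where $s>1$. At bounded depth, Vitushkin's entropy argument gives a polynomial lower bound for $r<sm$, but it says nothing about smoother targets. We show that for $r>s\max(m,s)$ the answer is doubly logarithmic, up to a power. A Kolmogorov--Arnold formula with $\mathcal{O}(\log\log(1/\epsilon))$ terms always suffices, and an explicit target requires $(\log\log(1/\epsilon))^{c}$ neurons at any depth. The lower bound holds for all $r$ and all $s>1$, and assumes nothing about how the network is selected. It implies that some $C^\infty$ function is not a finite superposition of addition and univariate functions with H\"older continuous derivatives. We also identify a range of smoothness in which a hypernetwork that generates its activations has a primary network of doubly logarithmic size, while every embedding method needs one of polynomial size.
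\end{abstract}

\section{Introduction}

To compare two ways of building a network, one needs a lower bound for at least one of them. Galanti and Wolf~\cite{gw} met this need in their comparison of hypernetworks with embedding methods. They sought bounds that cover a broad class of differentiable activations and that do not require the approximator to depend continuously on the target, as the theory of~\cite{dhm} does. Their results assume, among other things, that best approximators are unique and that the targets are not themselves networks.

Behind this lies an old question: how much can a small network do if all we know about its activations is that they are smooth? If they are merely continuous, it can do everything. By Kolmogorov's theorem~\cite{kolmogorov}, every continuous function on $[0,1]^m$ has the form
\begin{equation}\label{eq:ka}
\sum_{q=1}^{Q}\Phi_q\Big(\sum_{p=1}^m\phi_{qp}(z_p)\Big)
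\end{equation}
with $Q=2m+1$. Vitushkin~\cite{vit54} showed that smoothness is an obstruction: univariate $C^s$ functions cannot generate all $C^r$ functions of $m$ variables when $r<sm$. This is often taken to mean that~\eqref{eq:ka} has little to say about networks with smooth activations~\cite{gp}. Architectures that train their activations~\cite{kan} have made the question current again.

Vitushkin's obstruction is a count of bits. At accuracy $\epsilon$, a target contains about $\epsilon^{-m/r}$ bits, and an activation holds about $\epsilon^{-1/s}$. When $r>sm$, one neuron has room for the whole target, so counting gives no bound. The class is infinite-dimensional, so continuous widths do not apply either. In this paper we determine the number of neurons in this regime, up to a power, whenever $s\le m$.

\noindent{\bf Contributions\quad}
{\bf (i)} Thm.~\ref{thm:lower} gives an explicit $C^r$ target on which every network with $N$ neurons has error at least $B^{-\exp(N^C)}$. Here $B$ bounds the weights and the $C^s$ norms of the activations, and the depth is arbitrary.
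{\bf (ii)} Thm.~\ref{thm:upper} shows that error $B^{-\exp(N/C)}$ is attained in the form~\eqref{eq:ka} once $r>s\max(m,s)$. For $s\le m$, the complexity therefore drops from polynomial to doubly logarithmic exactly at Vitushkin's threshold.
{\bf (iii)} Cor.~\ref{cor:exact} shows that no smoothness of the target, not even $C^\infty$, guarantees an exact representation.
{\bf (iv)} Thm.~\ref{thm:hyper} applies these bounds to conditioning.

\noindent{\bf Related Work\quad}
For analytic activations, obstructions to exact representation go back to Hilbert and Ostrowski~\cite{ostrowski}. They rest on differentiating the network a number of times that grows with its size. The entropy proof of Vitushkin's theorem appears in~\cite{kt}. Kolmogorov asked whether some analytic function of two variables is not a superposition of univariate $C^1$ functions and addition; see the surveys~\cite{vh,vit04}.

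The closest earlier results are those of Vitushkin and Henkin~\cite{vit64,henkin,vh}. They treat \emph{linear} superpositions $\sum_i p_i\cdot(\Phi_i\circ u_i)$, in which $p_i$ and $u_i$ are fixed before the target. We borrow their use of Gram matrices along level curves. In our setting all inner functions depend on the target, and the dependence on the activations is nonlinear. We know of no published lower bound on the size of such networks for $r>sm$.

On the constructive side, Fridman~\cite{fridman} made the inner functions in~\eqref{eq:ka} Lipschitz. Approximate versions with smooth functions appear in~\cite{kurkova,song}. Networks of fixed size can be universal~\cite{mp,yarotsky}, but their weights must then grow as $\epsilon\to0$. Our construction keeps all norms bounded. It uses the digit interleaving familiar from work on Kolmogorov's theorem~\cite{sh}, together with a staircase in the style of Whitney's function~\cite{whitney}. Hypernetworks were named in~\cite{ha}, and the notion of modularity is from~\cite{gw}.

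\section{Problem Setup}

A {\bf network} of size $N$ with input $z\in[0,1]^m$ computes
\begin{equation}\label{eq:net}
u_j=b_j+\langle w_j,z\rangle+\sum_{i<j}W_{ji}h_i\quad(j\le N+1),\qquad h_j=\sigma_j(u_j)\quad(j\le N),
\end{equation}
and returns $u_{N+1}$. Its depth is the number of neurons on the longest directed path. The weights, the biases and the activations $\sigma_j:\R\to\R$ are all trainable. Gating is covered, since a product of two bounded values costs two quadratic neurons.

Size counts neurons. It does not count the real numbers needed to describe the activations. In our construction their number is polynomial in $1/\epsilon$, as~\cite{dhm} requires.

For conditioning, we write $z=(x,I)\in[0,1]^{m_1}\times[0,1]^{m_2}$ and $m=m_1+m_2$. An {\bf embedding method} computes $q(x,e(I))$. Its primary network $q$ has size $N$, and $e$ is an arbitrary map into $[-1,1]^k$ with $k\le N$. A {\bf hypernetwork} computes $g(x;f(I))$, where $f$ is an arbitrary map that supplies every trainable part of the primary network $g$, including its activations.

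\subsection{Terminology and Notations}

Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The norm $\|\sigma\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $k$ and of the $\alpha$-H\"older constants of those of order $k$.

For $B\ge2$, the class $\Net_s(N,B)$ consists of the networks of size at most $N$ with weights and biases in $[-B,B]$ and $\|\sigma_j\|_{C^s}\le B$. Its members of depth at most $L$ form $\Net_{s,L}(N,B)$.

As in~\cite{gw}, $\W_{r,m}$ is the set of $r$ times continuously differentiable functions on the cube for which the supremum norms of all derivatives of order at most $r$ sum to at most $1$. We write $d(\mathcal{P};\mathbb{Y})=\sup_{y\in\mathbb{Y}}\inf_{p\in\mathcal{P}}\|y-p\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Degrees of Approximation}

Our hard target is a lacunary series whose frequencies point in distinct directions:
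\begin{equation}\label{eq:target}
y_r(z)=c_r\sum_{k\ge1}k^{-2}\,2^{-k(r+1)}\cos\langle\omega_k,(z_1,z_2)\rangle,\qquad \omega_k=2^k\big(\cos\tfrac1k,\ \sin\tfrac1k\big).
\end{equation}
The constant $c_r>0$ is chosen so that $y_r$ and its partial sums lie in $\W_{r+1,m}\subset\W_{r,m}$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $r\in\mathbb{N}$ and $s>1$. There is $C=C(r,s)$ such that for all $N,B\ge2$ and all $g\in\Net_s(N,B)$,
\[
\|g-y_r\|_\infty\ \ge\ B^{-\exp(N^C)}.
\]
\end{theorem}

The double exponential in this bound is unavoidable.

\begin{theorem}\label{thm:upper}
Let $s>1$ and $r>s\max(m,s)$. There are $C$ and $\theta>1$, depending on $m,r,s$, with the following property. For all $B\ge2$ and $J\in\mathbb{N}$ there are $Q\le CJ$ and inner functions with $\|\phi_{qp}\|_{C^s}\le C$ such that every $y\in\W_{r,m}$ satisfies
\[
\Big\|y-\sum_{q=1}^{Q}\Phi_q\Big(\sum_{p=1}^m\phi_{qp}(z_p)\Big)\Big\|_\infty\le CB^{-\theta^J}
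\]
for outer functions that depend linearly on $y$ and obey $\|\Phi_q\|_{C^s}\le CB$. In particular, for $N\ge C$,
\[
d\big(\Net_{s,2}(N,B);\W_{r,m}\big)\le B^{-\exp(N/C)}.
\]
\end{theorem}

For comparison, we record what the classical entropy argument~\cite{vit54,kt} gives in this model.

\begin{proposition}\label{prop:entropy}
Let $s>1$ and $r<sm$, and fix $L$ and $B$. For small $\epsilon$, if $d(\Net_{s,L}(N,B);\W_{r,m})\le\epsilon$, then $N\ge\epsilon^{-c}$.
\end{proposition}

Fix $1<s\le m$, $L\ge2$ and $B\ge2$, and let $N(\epsilon)$ be the least size that achieves error $\epsilon$ on $\W_{r,m}$. For small $\epsilon$, the three results give
\[
\begin{aligned}
N(\epsilon)&\ge\epsilon^{-c} &&\text{if } r<sm,\\
\big(\log\log\tfrac1\epsilon\big)^{c}\le N(\epsilon)&\le C\log\log\tfrac1\epsilon &&\text{if } r>sm.
\end{aligned}
\]
If $B$ varies with $\epsilon$, the second line holds with $\log(1/\epsilon)$ replaced by $\log(1/\epsilon)/\log B$, whenever this ratio is large. Thus, for $r>sm$, a bounded number of neurons suffices exactly when $B$ is allowed to grow like a positive power of $1/\epsilon$.

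Letting the error tend to zero gives a statement about exact superpositions.

\begin{corollary}\label{cor:exact}
For $m\ge2$, there is a function in $C^\infty([0,1]^m)$ that is not a finite superposition of addition and univariate functions with locally H\"older continuous derivatives. No $y_r$ is such a superposition either.
\end{corollary}

Complete proofs are given in the appendix.

\noindent{\bf Proof sketch of Thm.~\ref{thm:lower}\quad}
We would like to differentiate the relation $g\approx y_r$ a total of $r$ times, although the activations have barely one derivative.

{\bf (i)} On a small disc, we discard the nearly constant neurons and group the others by the direction of their level curves. The chain rule then expresses $\partial_1y_r$, approximately, as a \emph{polynomial} in H\"older functions $a_c(u_c)$, where the $u_c$ have pairwise transversal level curves.

{\bf (ii)} We show that the derivative of a smooth function with such an expression again has such an expression. The $a_c$ themselves need not be differentiable. However, their large increments lie in directions along which the polynomial is stationary. Stationarity is another polynomial relation, and the argument can be applied to that relation in turn. A number of rounds independent of $N$ makes the nonlinear terms negligible.

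{\bf (iii)} The same estimates show that on a disc of radius $\rho$, the function $\partial_1^ry_r$ is within about $\rho^{1+\kappa}$ of a sum of $N+1$ ridge functions, for some $\kappa>0$. One of the frequencies in~\eqref{eq:target} avoids all the ridge directions, which gives a contradiction.

Along the way we must sort $N^{\mathcal{O}(1)}$ quantities into large and negligible ones. Each decision raises the required accuracy to a power, and this produces the double exponential.

\noindent{\bf Proof sketch of Thm.~\ref{thm:upper}\quad}
A bounded number of neurons computes any tensor-product spline exactly. The inner functions encode the index of a grid cell, and the outer functions store the coefficients. A mixed finite difference cancels the output wherever the code is in transition. The $C^s$ norms stay bounded if the coefficients are small compared with a fixed power of the mesh. Above the threshold, this lets each new group of neurons refine the mesh from $\delta$ to $\delta^\theta$.

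\section{Expressivity of Hypernetworks}

In the terminology of~\cite{gw}, a conditioning method is modular if its primary network needs to be no larger than is necessary for a single function of $x$. The bounds above let us test this property without assumptions on $e$, on $f$, or on best approximators.

\begin{theorem}\label{thm:hyper}
Let $m_1\ge2$, $m_2\ge1$ and $s>1$, and fix $L,B\ge2$. Consider the least $N$ for which a method with primary networks in $\Net_{s,L}(N,B)$ approximates every $y\in\W_{r,m}$ to accuracy $\epsilon$, as $\epsilon\to0$.
\begin{enumerate}
\item If $r>s\max(m_1,s)$, then $N=(\log\log(1/\epsilon))^{\Theta(1)}$ for hypernetworks.
\item If $r<sm$, then $N\ge\epsilon^{-c}$ for embedding methods.
\item If $r>s\max(m,s)$, then $N=(\log\log(1/\epsilon))^{\Theta(1)}$ for embedding methods.
\end{enumerate}
\end{theorem}

Hence, for $s\le m_1$ and $sm_1<r<sm$, the two primary networks differ in size doubly exponentially. An example is $s=m_1=2$ and $r=5$, with any $m_2\ge1$. This gap comes from letting $f$ generate the activations. If $f$ generates only the weights, the counting argument for part~2 applies to hypernetworks as well.

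\section{Conclusions}

For $1<s\le m$, Vitushkin's threshold separates polynomial from doubly logarithmic size, and bounded size is impossible on both sides of it. Our bounds leave open the exact power of $\log\log(1/\epsilon)$. They do not determine the size for $sm\le r\le s\max(m,s)$. The lower bound uses H\"older continuity of $\sigma_j'$, and it does not treat analytic targets or trainable gates with several inputs. All of the results concern expressivity, and none of them shows that training finds these networks.

\appendix

\section{Preliminaries}

\subsection{Systems and refinement}

The lower bound is proved in the plane. Discs are closed and have radius at most $1$, and $|\cdot|$ is the Euclidean or operator norm. We fix $\alpha\in(0,1/2]$ and abbreviate $\|\cdot\|_{C^\alpha}$ to $\|\cdot\|_\alpha$.

We keep track of a \emph{size} $n\ge2$, a \emph{bound} $\Lambda\ge2$ and an \emph{error} $\eta\in(0,1]$. The notation $X\lesssim Y$ means $X\le\Lambda^{n^C}Y$, where $C$ depends only on $r$, $s$ and the fixed exponents in use. Factors such as $2^n$, $n^n$ and $\Lambda^n$ are therefore $\lesssim1$.

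\begin{definition}[System]
A system of size $n$, bound $\Lambda$ and error $\eta$ consists of the following.
\begin{enumerate}
\item A disc $D$ of radius at least $1/\Lambda$ and functions $u_1,\dots,u_\ell\in C^1(D)$, $1\le\ell\le n$, such that on $D$,
\[
\|\nabla u_c\|_\alpha\le\Lambda,\qquad|\nabla u_c|\ge1/\Lambda,\qquad|\det(\nabla u_c,\nabla u_{c'})|\ge1/\Lambda\quad(c\ne c').
\]
\item Functions $a_c:\R\to\R^{k_c}$, called blocks, with $\|a_c\|_\alpha\le\Lambda$ and $\sum_ck_c\le n$.
\item A polynomial map $P$ on $\prod_c\R^{k_c}$ that is affine in each block separately, has at most $n$ outputs, and has coefficients bounded by $\Lambda$.
\item A function $F$ on $D$ with $\|F\|_{C^1}\le\Lambda$ and $|P(a(u(z)))-F(z)|\le\eta$ on $D$.
\end{enumerate}
Here $u=(u_1,\dots,u_\ell)$ and $a(t)=(a_1(t_1),\dots,a_\ell(t_\ell))$.
\end{definition}

Let $\partial_cP$ be the Jacobian of $P$ in block $c$. It does not depend on that block. Put
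\[
p_c(z)=\partial_cP(a(u(z))),\qquad A_{c,z}(\tau)=p_c(z)\big(a_c(u_c(z)+\tau)-a_c(u_c(z))\big).
\]
Each output of $P$ has at most $2^n$ monomials. Hence $P\circ a$, $(\partial_cP)\circ a$, $p_c$ and $A_{c,z}$ all have $C^\alpha$ norm $\lesssim1$.

\begin{definition}[Refinement]
An assertion involving a disc, a bound and an error holds \emph{after refinement} if there is a constant $C$ with the following property. For every $K\ge2$, if $\eta\le\Lambda^{-K^{n^C}}$, then there are $\Lambda'\in[\Lambda,\Lambda^{K^{n^C}}]$ and a disc $D'\subset D$ of radius at least $1/\Lambda'$ on which the assertion holds with bound $\Lambda'$ and error $\Lambda'^{-K}$.
\end{definition}

\noindent{\bf Chaining refinements\quad}
A fixed number $b$ of refinements can be performed in succession. Each may be applied to a new system of size $n^{\mathcal{O}(1)}$, bound $\lesssim1$ and error $\lesssim\eta^c$, where $\eta$ is the largest error so far.

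To see this, run step $i$ with $K_i=K^{n^{C_i}}$. Choose $C_b,C_{b-1},\dots,C_1$ in that order, each large in terms of those already chosen, and choose the constant $C$ of the whole chain last. The hypothesis of every step is then met. If $\Lambda_i$ is the bound after step $i$, we also have $\log\Lambda_b/\log\Lambda_i\le K_i/K_b$. So every earlier error, including the initial one, is at most $\Lambda_b^{-K_b}$. Finally, a conclusion with constants $\lesssim1$ and error $\lesssim\eta^c$ takes the required form with $\Lambda'=\Lambda_b^{n^{C'}}$, provided that $C_b$ is large in terms of $C'$ and $c$.

We use this without further comment. The symbols $\Lambda$ and $\eta$ always denote the current values, and estimates already obtained on larger discs remain valid with these values. By increasing $K_b$, we may also assume that $\eta^c$ is smaller than any given quantity that is $\gtrsim1$.

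\subsection{Lemmas}

\begin{lemma}\label{lem:select}
Let $\varphi_1,\dots,\varphi_n$ be real functions on a disc of radius at least $1/\Lambda$, with $\|\varphi_i\|_\alpha\le\Lambda$. After refinement, each of them satisfies either $|\varphi_i|\ge1/\Lambda$ throughout the disc or $|\varphi_i|\le\eta$ throughout the disc.
\end{lemma}

\begin{proof}
Put $\Lambda_0=2\Lambda$ and $\Lambda_{j+1}=\Lambda_j^{(K+3)/\alpha}$. At stage $j$ we have a disc of radius $2/\Lambda_j$ on which $j$ of the functions have modulus at least $1/\Lambda_j$. If all the others have modulus at most $\Lambda_j^{-K}$ on the concentric disc of half the radius, we stop with that smaller disc.

Otherwise some remaining $\varphi_i$ has $|\varphi_i(z)|>\Lambda_j^{-K}$ at a point $z$ of the smaller disc. The disc of radius $2/\Lambda_{j+1}$ about $z$ lies in the current disc. On it, $\varphi_i$ differs from $\varphi_i(z)$ by at most $2\Lambda\Lambda_j^{-K-3}\le\Lambda_j^{-K}/2$, so $|\varphi_i|\ge1/\Lambda_{j+1}$. This gives stage $j+1$. The process stops by stage $n$, and $\Lambda_n\le\Lambda^{K^{n^C}}$.
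\end{proof}

\begin{lemma}\label{lem:chart}
Suppose that part~1 of the definition of a system holds. There are $\rho_0\gtrsim1$, intervals $J_c$ of length $2\rho_0$, and $C^1$ maps $\Gamma_c:J_c\times[-\rho_0,\rho_0]\to D$ such that $u_c(\Gamma_c(t,v))=t$ and $|D\Gamma_c|\lesssim1$. Their images contain a common disc $D_0$ of radius $\gtrsim1$.
\end{lemma}

\begin{proof}
Let $z_0$ be the center of $D$ and let $\nu$ be a unit vector orthogonal to $\nabla u_c(z_0)$. The derivative of $z\mapsto(u_c(z),\langle z-z_0,\nu\rangle)$ at $z_0$ has an inverse of norm at most $\Lambda$. This derivative changes by at most $1/(2\Lambda)$ within distance $(2\Lambda^2)^{-1/\alpha}$ of $z_0$. The quantitative inverse function theorem provides the local inverse $\Gamma_c$.
\end{proof}

The next lemma separates the directions in a block that the polynomial detects along a level curve from those it does not.

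\begin{lemma}\label{lem:gap}
Consider a system on $D$. After refinement to a disc $D'$, there are functions $V_c:\R\to\R^{k_c\times k_c}$ with $\|V_c\|_\alpha\le\Lambda$ such that for all $z\in D'$ and $x\in\R^{k_c}$,
\begin{align}
|p_c(z)V_c(u_c(z))|&\le\eta,\label{eq:gap1}\\
|x-V_c(u_c(z))x|&\le\Lambda\sup\{|p_c(z')x|:\ z'\in D,\ u_c(z')=u_c(z)\}.\label{eq:gap2}
\end{align}
\end{lemma}

\begin{proof}
Using Lem.~\ref{lem:chart}, define
\[
M_c(t)=\int_{-\rho_0}^{\rho_0}(p_c^\top p_c)(\Gamma_c(t,v))\,dv .
\]
This matrix and its ordered eigenvalues have $C^\alpha$ norm $\lesssim1$. Apply Lem.~\ref{lem:select} on $D_0$ to the eigenvalues of all the matrices $M_c(u_c(z))$. For $t\in u_c(D')$, the spectrum of $M_c(t)$ then lies in $[0,\eta]\cup[1/\Lambda,\infty)$, and $\eta\le1/(4\Lambda)$.

Let $V_c(t)$ be the spectral projection for $[0,\eta]$. Integrating the resolvent over the circle of radius $1/(2\Lambda)$ gives
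\[
|V_c(t)-V_c(t')|\le8\Lambda\,|M_c(t)-M_c(t')|.
\]
Extend $V_c$ by its endpoint values outside the interval $u_c(D')$. The inequality $|x-V_c(t)x|^2\le\Lambda\,x^\top M_c(t)x$ gives~\eqref{eq:gap2}.

For a unit vector $x$, the function $\varphi(v)=|p_c(\Gamma_c(t,v))V_c(t)x|$ satisfies $\int\varphi^2\le\eta$ and $\|\varphi\|_\alpha\lesssim1$. If its maximum is $\mu$, it is at least $\mu/2$ on an interval of length $\gtrsim\mu^{1/\alpha}$. Hence $\mu\lesssim\eta^{\alpha/3}$, which gives~\eqref{eq:gap1}.
\end{proof}

We also use two classical facts. Write $\Delta_hA(t)=A(t+h)-A(t)$.

\emph{Whitney's inequality}, with the constant of~\cite{sendov}: if $A$ is a continuous real function on an interval and $|\Delta_h^{k+1}A(t)|\le M$ whenever all the points involved lie in the interval, then $A$ is uniformly within $6M$ of a polynomial of degree at most $k$.

\emph{V. Markov's coefficient bound}: if a polynomial of degree at most $k$ is bounded by $M$ on $[-\rho,\rho]$, then its $j$-th coefficient is at most $3^kM\rho^{-j}$ in modulus.

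\section{Proofs of the Main Results}

\subsection{Linearization of a system}

We consider two properties of a system. Property $\mathrm{H}(\beta)$ says that the polynomial changes little when the arguments of the blocks are moved independently:
\begin{equation}\label{eq:H}
|P(a(t))-P(a(u(z)))|\le\Lambda|t-u(z)|^\beta+\eta\qquad(z\in D,\ t\in\R^\ell).
\end{equation}
Property $\mathrm{R}(\gamma)$ says that for all $\tau\in\R^\ell$ and all $z,z+\zeta\in D$,
\begin{align}
\Big|P(a(u(z)+\tau))-P(a(u(z)))-\sum_cA_{c,z}(\tau_c)\Big|&\le\Lambda|\tau|^\gamma+\eta,\label{eq:R1}\\
\Big|F(z+\zeta)-F(z)-\sum_cA_{c,z}\big(\langle\nabla u_c(z),\zeta\rangle\big)\Big|&\le\Lambda|\zeta|^\gamma+\eta.\label{eq:R2}
\end{align}

\begin{lemma}\label{lem:gain}
Let $\alpha\le\beta<1$ and $0<\gamma\le\beta(1+\alpha)$. If every system has $\mathrm{H}(\beta)$ after refinement, then every system has $\mathrm{R}(\gamma)$ after refinement.
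\end{lemma}

\begin{proof}
Refine to obtain $\mathrm{H}(\beta)$ on a disc $D_1$. Apply Lem.~\ref{lem:gap} on $D_1$ to obtain matrices $V_c$ and a disc $D_2$.

Now form an auxiliary system on $D_2$. Its blocks are the pairs $(a_c,V_c)$, its outputs are the entries of all the matrices $(\partial_cP)V_c$, and its function $F$ is zero. These outputs are affine in each block, because $\partial_cP$ does not involve block $c$. The size is at most $2n^2$, and~\eqref{eq:gap1} controls the error. Refine again so that the auxiliary system has $\mathrm{H}(\beta)$ on a disc $D_3$.

Fix $z\in D_3$, an index $c$ and $\sigma\in\R$, and put $x=a_c(u_c(z)+\sigma)-a_c(u_c(z))$. We claim that for all $t\in\R^\ell$,
\begin{equation}\label{eq:cross}
\big|\big(\partial_cP(a(t))-p_c(z)\big)x\big|\lesssim|t-u(z)|^\beta|\sigma|^\alpha+|t-u(z)|^\alpha|\sigma|^\beta+\eta .
\end{equation}

Let $z'\in D_1$ satisfy $u_c(z')=u_c(z)$. Apply~\eqref{eq:H} at $z'$, moving only the $c$-th argument. Since $P$ is affine in block $c$,
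\begin{equation}\label{eq:one}
|p_c(z')x|\lesssim|\sigma|^\beta+\eta .
\end{equation}
By~\eqref{eq:gap2}, we can write $x=V_c(u_c(z))x+x'$ with $|x'|\lesssim|\sigma|^\beta+\eta$. The contribution of $x'$ to~\eqref{eq:cross} is bounded by the last two terms, by the H\"older continuity of $(\partial_cP)\circ a$.

For the other contribution we may replace $t_c$ by $u_c(z)$, which does not change $\partial_cP(a(t))$. Property $\mathrm{H}(\beta)$ of the auxiliary system then gives
\[
\big|\big(\partial_cP(a(t))-p_c(z)\big)V_c(u_c(z))\big|\lesssim|t-u(z)|^\beta+\eta .
\]
Since $|x|\lesssim\min(1,|\sigma|^\alpha)$, the claim follows.

To prove~\eqref{eq:R1}, change the arguments one at a time. With $t^{(c)}=u(z)+(\tau_1,\dots,\tau_{c-1},0,\dots,0)$,
\[
P(a(u(z)+\tau))-P(a(u(z)))=\sum_c\partial_cP(a(t^{(c)}))\big(a_c(u_c(z)+\tau_c)-a_c(u_c(z))\big).
\]
By~\eqref{eq:cross}, the left side of~\eqref{eq:R1} is $\lesssim|\tau|^{\alpha+\beta}+\eta$. It is also $\lesssim1$, and $\gamma\le\alpha+\beta$. This gives~\eqref{eq:R1}.

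For~\eqref{eq:R2}, let $z'=z+\zeta\in D_3$ and $\tau=u(z')-u(z)$. By~\eqref{eq:R1},
\[
\Big|F(z')-F(z)-\sum_cA_{c,z}(\tau_c)\Big|\lesssim|\zeta|^\gamma+\eta .
\]
Write $\langle\nabla u_c(z),\zeta\rangle=\tau_c+\sigma$, so that $|\sigma|\lesssim|\zeta|^{1+\alpha}$. Then
\[
A_{c,z}(\tau_c+\sigma)-A_{c,z}(\tau_c)=p_c(z)x,\qquad x=a_c(u_c(z')+\sigma)-a_c(u_c(z')).
\]
By~\eqref{eq:one} at the base point $z'$, we have $|p_c(z')x|\lesssim|\zeta|^{\beta(1+\alpha)}+\eta$. By~\eqref{eq:cross} at the base point $z'$ with $t=u(z)$, we have $|(p_c(z)-p_c(z'))x|\lesssim|\zeta|^{\alpha+\beta}+\eta$. Together these give~\eqref{eq:R2}.
\end{proof}

We next isolate one term of the ridge sum in~\eqref{eq:R2}. Differences along level lines are a standard tool for this purpose; see, e.g.,~\cite{bp}.

\begin{lemma}\label{lem:ridge}
Suppose that a system has $\mathrm{R}(\gamma)$ on $D$, and let $z$ lie in the concentric disc of half the radius.
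\begin{enumerate}
\item If $\gamma<1$, then $|A_{c,z}(\tau)|\lesssim|\tau|^\gamma+\eta$ for all $\tau\in\R$.
\item If $1<\gamma<2$ and $\|F\|_{C^2}\le\Lambda$, then there is a vector $d_c(z)$ with $|d_c(z)|\lesssim1$ such that $|A_{c,z}(\tau)-d_c(z)\tau|\lesssim|\tau|^\gamma+\eta$ for all $\tau\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c$, and work with one coordinate $A$ of $A_{c,z}$. For $c'\ne c$, choose $\xi_{c'}\in\R^2$ with $\langle\nabla u_{c'}(z),\xi_{c'}\rangle=0$ and $\langle\nabla u_c(z),\xi_{c'}\rangle=1$. Put $\xi_c=\nabla u_c(z)/|\nabla u_c(z)|^2$. All these vectors have length at most $\Lambda^2$.

Apply the operator $\Delta_{h\xi_c}^2\prod_{c'\ne c}\Delta_{h\xi_{c'}}$, in the variable $\zeta$, to the expression in~\eqref{eq:R2}, and evaluate at $\zeta=t\xi_c$. The terms with $c'\ne c$ vanish, and the term with index $c$ becomes $\Delta_h^{\ell+1}A(t)$. Suppose that $|t|,|h|\le\rho\le\rho_0$, where $\rho_0\gtrsim1$ is small enough to keep all points in $D$. The contribution of $F$ is $\lesssim\rho$ in case~1 and $\lesssim\rho^2$ in case~2. Hence $|\Delta_h^{\ell+1}A(t)|\lesssim\rho^\gamma+\eta$.

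Consider the radii $\rho=2^{-i}\rho_0\ge\eta^{1/\gamma}$, $i\ge0$. By Whitney's inequality, there are coefficients $q_j(\rho)$ such that
\[
\Big|A(\tau)-\sum_{j=0}^{\ell}q_j(\rho)\tau^j\Big|\lesssim\rho^\gamma\qquad(|\tau|\le\rho).
\]
Since $A(0)=0$, we have $|q_0(\rho)|\lesssim\rho^\gamma$. The coefficient bound gives $|q_j(\rho_0)|\lesssim1$ and $|q_j(\rho)-q_j(2\rho)|\lesssim\rho^{\gamma-j}$. Summing a geometric series yields $|q_j(\rho)|\lesssim\rho^{\gamma-j}$ for all $j>\gamma$.

In case~2, let the corresponding coordinate of $d_c(z)$ be the value of $q_1$ at the smallest radius. A geometric sum shows that it is $\lesssim1$ in modulus and differs from $q_1(\rho)$ by $\lesssim\rho^{\gamma-1}$.

For $|\tau|\le\rho_0$, both assertions follow by taking the smallest admissible radius $\rho\ge|\tau|$. For $|\tau|>\rho_0$, they follow from $|A|\lesssim1$ and $|d_c(z)|\lesssim1$.
\end{proof}

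\begin{lemma}\label{lem:linear}
After refinement, every system has $\mathrm{R}(1+\alpha/2)$.
\end{lemma}

\begin{proof}
Property $\mathrm{H}(\alpha)$ is immediate from H\"older continuity. If every system has $\mathrm{H}(\beta)$ after refinement, then the same holds for $\mathrm{H}(\gamma)$ whenever $\gamma\le\beta(1+\alpha)$ and $\gamma<1$. This follows from Lem.~\ref{lem:gain}, part~1 of Lem.~\ref{lem:ridge}, and~\eqref{eq:R1}.

After a number of steps that depends only on $\alpha$, we reach $\beta=1-\alpha/3$. Since $(1-\alpha/3)(1+\alpha)\ge1+\alpha/2$, one more use of Lem.~\ref{lem:gain} completes the proof.
\end{proof}

\subsection{Differentiation of a system}

\begin{lemma}\label{lem:diff}
Consider a system with $\|F\|_{C^2}\le\Lambda$. After refinement, there are functions $v_c:\R\to\R^{k_c}$ with $\|v_c\|_{\alpha^2/4}\le\Lambda$ such that, throughout the disc,
\[
\Big|\frac{\partial F}{\partial z_1}-\sum_cp_c\,v_c(u_c)\,\frac{\partial u_c}{\partial z_1}\Big|\le\eta .
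\]
\end{lemma}

\begin{proof}
Put $\kappa=\alpha/2$. Refine to obtain $\mathrm{R}(1+\kappa)$ on a disc, and let $D_1$ be the concentric disc of half its radius. Apply Lem.~\ref{lem:gap} on $D_1$ to obtain $V_c$ and $D_2$. With the current error $\eta$, put $\rho_*=\eta^{1/(1+\kappa)}$. Part~2 of Lem.~\ref{lem:ridge} gives
\begin{equation}\label{eq:quot}
|A_{c,z}(\rho)/\rho-d_c(z)|\lesssim\rho^\kappa\qquad(z\in D_1,\ \rho_*\le\rho\le1).
\end{equation}
Combining the same lemma with~\eqref{eq:R2} at $\zeta=(\rho_*,0)$ gives
\begin{equation}\label{eq:dF}
\Big|\frac{\partial F}{\partial z_1}(z)-\sum_cd_c(z)\frac{\partial u_c}{\partial z_1}(z)\Big|\lesssim\rho_*^\kappa\qquad(z\in D_1).
\end{equation}

For $t\in u_c(D_2)$, define
\[
v_c^\rho(t)=\big(\mathrm{Id}-V_c(t)\big)\frac{a_c(t+\rho)-a_c(t)}{\rho},\qquad v_c=v_c^{\rho_*}.
\]
Apply~\eqref{eq:gap2} to the difference of the two difference quotients at steps $\rho$ and $\rho_*$. By~\eqref{eq:quot},
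\[
|v_c^\rho(t)-v_c(t)|\lesssim\rho^\kappa\qquad(\rho_*\le\rho\le1).
\]
Taking $\rho=1$ shows that $|v_c|\lesssim1$.

The definition also gives $|v_c^\rho(t)-v_c^\rho(t')|\lesssim|t-t'|^\alpha/\rho$. Let $\delta=|t-t'|\le1$. If $\delta^{\alpha/2}\le\rho_*$, this bound at $\rho=\rho_*$ gives $|v_c(t)-v_c(t')|\lesssim\delta^{\alpha/2}$. Otherwise take $\rho=\delta^{\alpha/2}$ to get
\[
|v_c(t)-v_c(t')|\lesssim\rho^\kappa+\delta^\alpha/\rho\lesssim\delta^{\alpha^2/4}.
\]
Extend $v_c$ to $\R$ by its endpoint values. Then $\|v_c\|_{\alpha^2/4}\lesssim1$.

Finally, \eqref{eq:gap1} and~\eqref{eq:quot} show that for $z\in D_2$,
\[
|p_c(z)v_c(u_c(z))-d_c(z)|\lesssim\rho_*^\kappa+\eta/\rho_*=2\eta^{\kappa/(1+\kappa)} .
\]
Together with~\eqref{eq:dF}, this proves the lemma.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

Setting $z_3=\dots=z_m=0$, we may assume that $m=2$. In this subsection $\partial_1$ means $\partial/\partial z_1$. Let $g\in\Net_s(N,B)$ satisfy $\|g-y_r\|_\infty\le\epsilon$. Add an unused neuron with $u_0=z_1$ and $\sigma_0=0$.

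Put $\alpha=\min(s-1,1/2)$ and $n=(N+2)^2$. By the chain rule and induction in~\eqref{eq:net}, the gradients $\nabla u_j$ and $\nabla h_j$ have $C^\alpha$ norm at most $(2NB)^{CN}$. We start on the disc inscribed in the unit square, with error $\epsilon$ and bound $\Lambda=B^{n^{C_0}}$. We take $C_0$ so large that $\Lambda$ exceeds these norms, $2^{N+3}$, and a large constant depending on $r$ and $s$.

We will reach a contradiction after a number of refinements that depends only on $r$ and $s$, with a final value of $K$ that depends only on $r$ and $s$. By the definition of refinement, this shows that
\[
\epsilon>\big(B^{n^{C_0}}\big)^{-K^{n^C}}\ge B^{-\exp(N^{C'})},
\]
which is the theorem.

\paragraph{Step 1: grouping the neurons.}
Apply Lem.~\ref{lem:select} to the functions $|\nabla u_j|$ and $\det(\nabla u_i,\nabla u_j)$ for $0\le i,j\le N$. Call $j$ \emph{active} if $|\nabla u_j|\ge1/\Lambda$ on the resulting disc. Neuron $0$ is active, and an inactive neuron satisfies $|\nabla h_j|\lesssim\eta$.

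Go through the active neurons in increasing order. Declare $j$ a \emph{representative} if its determinant with every earlier representative has modulus at least $1/\Lambda$, and then set $c(j)=j$. Otherwise let $c(j)$ be an earlier representative for which the determinant has modulus at most $\eta$. The inputs $u_c$ of the representatives satisfy part~1 of the definition of a system.

Let $j$ be active, let $c=c(j)$, and put $\lambda=\langle\nabla h_j,\nabla u_c\rangle/|\nabla u_c|^2$. Then $\|\lambda\|_\alpha\lesssim1$ and $|\nabla h_j-\lambda\nabla u_c|\lesssim\eta$. In the chart of Lem.~\ref{lem:chart}, the function $H=h_j\circ\Gamma_c$ satisfies
\[
|\partial_vH|\lesssim\eta,\qquad|\partial_tH-\lambda\circ\Gamma_c|\lesssim\eta .
\]
In particular, $|H(t,v)-H(t,0)|\lesssim\eta$. Comparing difference quotients in $t$ with step $\pm\sqrt\eta$ gives
\[
|\lambda(\Gamma_c(t,v))-\lambda(\Gamma_c(t,0))|\lesssim\eta^{\alpha/2}.
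\]
Define $G_j(t)=\lambda(\Gamma_c(t,0))$ and extend it by its endpoint values. Then $\|G_j\|_\alpha\lesssim1$, and on the disc $D_0$ of Lem.~\ref{lem:chart},
\begin{equation}\label{eq:G}
\big|\nabla h_j-G_j(u_{c(j)})\nabla u_{c(j)}\big|\lesssim\eta^{\alpha/2}.
\end{equation}

\paragraph{Step 2: a system for $\partial_1y_r$.}
Let the block $a_c$ consist of the functions $G_j$ with $c(j)=c$. Define polynomials in these entries by
\[
U_j=(w_j)_1+\sum_{i<j,\ i\text{ active}}W_{ji}\,G_i\,U_{c(i)} .
\]
By induction, $U_j$ involves only blocks with index $c<j$. The entry $G_i$ belongs to block $c(i)$, which does not occur in $U_{c(i)}$. Hence $U_j$ is affine in each block. Its coefficients are $\lesssim1$. Induction with~\eqref{eq:G} gives
\begin{equation}\label{eq:U}
|\partial_1u_j-U_j(a(u))|\lesssim\eta^{\alpha/2}\qquad(j\le N+1),
\end{equation}
where $u$ denotes the tuple of inputs of the representatives.

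We have $|u_{N+1}-y_r|\le\eta$, and both gradients have $C^\alpha$ norm $\lesssim1$. A difference quotient with step $\pm\sqrt\eta$ therefore gives $|\partial_1u_{N+1}-\partial_1y_r|\lesssim\eta^{\alpha/2}$. So $P=U_{N+1}$ defines a system for $F=\partial_1y_r$.

\paragraph{Step 3: a system for $\partial_1^ry_r$.}
Suppose that we have a system for $F=\partial_1^jy_r$ with $j<r$, whose blocks still contain the $G_i$. Since $y_r\in\W_{r+1,2}$, Lem.~\ref{lem:diff} applies. Together with~\eqref{eq:U}, it approximates $\partial_1^{j+1}y_r$ by
\[
\sum_cp_c\,v_c(u_c)\,U_c(a(u)).
\]
This is a polynomial of degree at most $2$ in each enlarged block $(a_c,v_c)$. Adjoin to each enlarged block all products of two of its entries. The expression is then affine in each block.

We obtain a system for $\partial_1^{j+1}y_r$. Its size is polynomial in the previous size, its exponent is $\alpha^2/4$ in place of $\alpha$, and its functions $u_c$ are unchanged. After $r-1$ repetitions we have a system for $F=\partial_1^ry_r$.

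\paragraph{Step 4: the contradiction.}
Apply Lem.~\ref{lem:linear} to this last system. We obtain a constant $\kappa=\kappa(r,s)\in(0,1)$, a point $z_0$, at most $N+1$ nonzero vectors $e_c\in\R^2$, and continuous functions $A_c$ with $|A_c|\le\Lambda$, such that
\[
\Big|F(z_0+\zeta)-F(z_0)-\sum_cA_c(\langle e_c,\zeta\rangle)\Big|\le\Lambda|\zeta|^{1+\kappa}+\Lambda^{-K}\qquad(|\zeta|\le1/\Lambda).
\]
Take $K=8/\kappa$ and $\rho=\Lambda^{-4/\kappa}$. For $|\zeta|\le\rho$, the right side is at most $2\rho^{1+3\kappa/4}$.

Put $T=\log_2(1/\rho)$. The interval $[(1+\kappa/4)T,(1+\kappa/2)T]$ has length $\log_2\Lambda\ge N+3$. For integers $k$ in it, the angles $1/k$ are at least $1/(4T^2)$ apart. Each line $\R e_c$ therefore makes an angle smaller than $1/(8T^2)$ with at most one of the corresponding $\omega_k$. Fix such a $k$ for which $\omega_k$ makes an angle of at least $1/(8T^2)$ with all these lines. Note that $\rho2^k\ge\Lambda$.

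Fix a nonnegative $C^\infty$ function $\psi$ of integral $1$ supported in the unit disc. For a function $E$ of $\zeta$, set
\[
\mathcal{T}(E)=\int E(\rho w)\,\psi(w)\,e^{-i\rho\langle\omega_k,w\rangle}\,dw .
\]
Integrating by parts $J$ times along the lines orthogonal to $e_c$ gives
\[
\big|\mathcal{T}\big(A_c(\langle e_c,\cdot\rangle)\big)\big|\le C_J\Lambda\,(T^2/\Lambda)^J .
\]

By~\eqref{eq:target}, $F(z_0+\zeta)-F(z_0)$ is an absolutely convergent sum of exponentials with frequencies $0$ and $\pm\omega_j$. The coefficient at $\omega_k$ has modulus
\[
\tfrac12c_rk^{-2}2^{-k}\cos^r(1/k)\ \ge\ cT^{-2}\rho^{1+\kappa/2}.
\]
Every other frequency is at distance at least $2^{k-1}$ from $\omega_k$. By the rapid decay of the Fourier transform of $\psi$, these other terms contribute at most $C_J\Lambda^{-J}$ to $\mathcal{T}$.

Recall that $T=(4/\kappa)\log_2\Lambda$ and that $\Lambda$ is large. If $J$ is a large constant depending on $\kappa$, the ridge terms and the other frequencies together contribute at most $\rho^2$. We conclude that
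\[
cT^{-2}\rho^{1+\kappa/2}\le3\rho^{1+3\kappa/4},\qquad\text{that is,}\qquad c\Lambda\le3T^2 .
\]
This is false for large $\Lambda$. \qed

\subsection{Proof of Cor.~\ref{cor:exact}}

A finite superposition is a network of the form~\eqref{eq:net}. Its activations are evaluated only on compact sets, so we may cut them off outside those sets. It then belongs to $\Net_{1+1/j}(j,j)$ for some integer $j\ge2$. By Thm.~\ref{thm:lower}, it differs from every $y_r$.

Let $X_j$ be the set of functions in $C^\infty([0,1]^m)$ that are uniform limits of members of $\Net_{1+1/j}(j,j)$. This set is closed. If it had an interior point, $X_j-X_j$ would contain a neighborhood of zero. For some $r$ and $\delta\in(0,1)$, it would then contain $\delta$ times every partial sum of~\eqref{eq:target}. Thus $y_r$ would be a uniform limit of members of $\Net_{1+1/j}(2j,2j/\delta)$, contrary to Thm.~\ref{thm:lower}. By Baire's theorem, the sets $X_j$ do not cover $C^\infty([0,1]^m)$. \qed

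\subsection{Proof of Thm.~\ref{thm:upper}}

Put $\mu=\max(m,s)$, and fix $\nu$ with $\mu<\nu<r/s$. Let $\chi$ be the cardinal B-spline of order $R=r+2$. It is of class $C^r$, takes values in $[0,1]$, and is supported on $[0,R]$. Fix an integer $\ell\ge R$ with $m/\ell\le\nu-\mu$. Let $S_k$ be the space of functions
\begin{equation}\label{eq:spline}
\sum_{q\in\mathbb{Z}^m}c_q\prod_{p=1}^m\chi(2^kz_p-q_p+R)
\end{equation}
with bounded coefficients.

\begin{lemma}\label{lem:spline}
Let $k$ be a positive multiple of $\ell$. On $[0,1]^m$, the function~\eqref{eq:spline} equals an expression~\eqref{eq:ka} with $Q\le C$. The inner functions do not depend on the coefficients and satisfy $\|\phi\|_{C^s}\le C$. The outer functions are linear in the coefficients and satisfy $\|\Phi\|_{C^s}\le C2^{k\nu s}\sup_q|c_q|$.
\end{lemma}

\begin{proof}
Put $b=2^{k/\ell}$ and $h=b^{-m-\ell\mu}$, so that $1/h\le2^{k\nu}$. Only indices with $0\le q_p<2^k+R\le b^{\ell+1}$ contribute on the cube. Write such an integer $i$ in base $b$, with digits $d_0(i),\dots,d_\ell(i)$.

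Partition these integers according to their residue modulo $2R$ and the parities of all their digits. The number of classes is bounded. It therefore suffices to represent the part of~\eqref{eq:spline} with $q\in\mathcal{Q}_1\times\dots\times\mathcal{Q}_m$, where each $\mathcal{Q}_p$ is one class.

\emph{Inner functions.} Define
\[
E_p(i)=\sum_{j=0}^{\ell}d_j(i)\,b^{mj+p-1},\qquad E(q)=\sum_{p=1}^mE_p(q_p).
\]
The integer $E(q)$ interleaves the digits of the $q_p$, so it determines $q$.

Let $i<i'$ be consecutive members of $\mathcal{Q}_p$, and let $j$ be the highest position at which their digits differ. These two digits have the same parity, so $i'-i>b^j$. Also $i'-i\ge2R$. The supports of the two corresponding B-splines are thus separated by a gap of length at least $(i'-i-R)2^{-k}\ge b^{j-\ell}/2$. Moreover, $|E_p(i')-E_p(i)|\le b^{m(j+1)}$.

Let $\phi_p$ equal $hE_p(i)$ on the support of the $i$-th B-spline for each $i\in\mathcal{Q}_p$. Join consecutive values by a fixed smooth step, rescaled to length $b^{j-\ell}/2$ and placed in the gap. Keep $\phi_p$ locally constant elsewhere. Each step has $C^s$ norm at most
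\[
Ch\,b^{m(j+1)}b^{s(\ell-j)}\le Ch\,b^{m+\ell\mu}=C .
\]
The derivatives of the steps have disjoint supports, and $|\phi_p|\le hb^{m(\ell+1)}\le1$. Hence $\|\phi_p\|_{C^s}\le C$.

Next put $\chi_p(x)=\sum_{i\in\mathcal{Q}_p}\chi(2^kx-i+R)$. Then $0\le\chi_p\le1$ and $\|h\chi_p\|_{C^s}\le Chb^{\ell s}\le C$.

\emph{Outer function.} Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ with $\psi(t)=(4mt)^m/m!$ on $[0,1/4]$. Put
\[
\Phi(t)=\sum_{q\in\mathcal{Q}_1\times\dots\times\mathcal{Q}_m}c_q\,\psi\big(t/h-E(q)\big).
\]
The terms have disjoint supports, so $\|\Phi\|_{C^s}\le Ch^{-s}\sup_q|c_q|$. Consider
\begin{equation}\label{eq:polar}
\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}\,\Phi\Big(\sum_{p=1}^m\phi_p(z_p)+\frac{h}{4m}\sum_{p\in S}\chi_p(z_p)\Big).
\end{equation}
This has the form~\eqref{eq:ka} with $2^m$ terms.

If $\chi_p(z_p)=0$ for some $p$, the terms of~\eqref{eq:polar} cancel in pairs. Otherwise each $z_p$ lies in the support of a unique B-spline with index $q_p\in\mathcal{Q}_p$, and $\sum_p\phi_p(z_p)=hE(q)$. By the polarization identity
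\[
\sum_S(-1)^{m-|S|}\Big(\sum_{p\in S}x_p\Big)^m=m!\prod_px_p,
\]
the sum~\eqref{eq:polar} equals $c_q\prod_p\chi_p(z_p)$. In both cases it agrees with the required part of~\eqref{eq:spline}.
\end{proof}

We use three standard facts about these splines~\cite{schumaker}. The spaces $S_k$ increase with $k$. The coefficients of a member of $S_k$ are at most $C$ times its supremum norm on $\R^m$. Finally, linear quasi-interpolation approximates a function with bounded derivatives up to order $r$ by a member of $S_k$, with error at most $C2^{-kr}$ times the bound on the derivatives.

Extend $y\in\W_{r,m}$ to $\R^m$ by a bounded linear extension operator, and let $Y_k\in S_k$ be its quasi-interpolant. Put
\[
\theta=\frac{r}{\nu s}>1,\qquad k_j=\ell\Big\lceil\frac{\theta^j\log_2B}{\ell\nu s}\Big\rceil\quad(j\ge0).
\]
Then $2^{k_j\nu s}\le CB^{\theta^j}$ and $2^{-k_jr}\le B^{-\theta^{j+1}}$. Write
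\[
Y_{k_{J-1}}=Y_{k_0}+\sum_{j=1}^{J-1}\big(Y_{k_j}-Y_{k_{j-1}}\big),
\]
and apply Lem.~\ref{lem:spline} to each of the $J$ terms.

The first term has bounded coefficients, so its outer functions have norm at most $CB$. The $j$-th difference lies in $S_{k_j}$ and has coefficients at most $C2^{-k_{j-1}r}\le CB^{-\theta^j}$, so its outer functions have norm at most $C$. The total error is at most $C2^{-k_{J-1}r}\le CB^{-\theta^J}$.

For the last assertion, replace each neuron by a fixed number $M$ of copies, each with its activation divided by $M$. For large $M$ this gives a member of $\Net_{s,2}(CJ,B)$. Taking $J$ proportional to $N$ completes the proof. \qed

\subsection{Proofs of Prop.~\ref{prop:entropy} and Thm.~\ref{thm:hyper}}

Consider networks in $\Net_{s,L}(N,B)$ with at most $m+N$ inputs, all in $[-1,1]$. Every $u_j$ lies in $[-T,T]$, where $T=B(1+m+N+NB)$. Suppose that we change each input, weight and bias by at most $\delta$, and each activation by at most $\delta$ on $[-T,T]$. By induction on the depth, the output changes by at most $(NB)^C\delta$, where $C$ depends on $m$ and $L$.

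By~\cite{kt}, the possible activations on $[-T,T]$ have a $\delta$-net whose cardinality has logarithm at most $CT(B/\delta)^{1/s}$. Consequently, the networks have an $\epsilon/4$-net whose cardinality has logarithm at most $(NB)^C\epsilon^{-1/s}$.

Using disjoint bumps, we find in $\W_{r,m}$ functions that take arbitrary values $\pm3\epsilon$ on a product grid of $M^m$ points, where $M\ge c\epsilon^{-1/r}$. If the networks approximate all of these functions to accuracy $\epsilon$, the net must realize all $2^{M^m}$ sign patterns. Hence $M^m\le(NB)^C\epsilon^{-1/s}$. Since $m/r>1/s$, Prop.~\ref{prop:entropy} follows.

For an embedding method, we also round the vector $e(I)$ at each of the $M^{m_2}$ grid values of $I$, to accuracy $\epsilon/(NB)^C$. The same count now gives
\[
M^m\le(NB)^C\epsilon^{-1/s}+CM^{m_2}N\log(NB/\epsilon).
\]
One of the two terms on the right is at least $M^m/2$. When $r<sm$, either case implies $N\ge\epsilon^{-c}$. This proves part~2 of Thm.~\ref{thm:hyper}.

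For the upper bound in part~1, note that each slice $y(\cdot,I)$ lies in $\W_{r,m_1}$. Let $f(I)$ supply the network that Thm.~\ref{thm:upper} provides for this slice. Only the finitely many coefficients of the outer functions vary with $I$, and they are linear in the slice. For the upper bound in part~3, take $e(I)=I$ and apply Thm.~\ref{thm:upper} in dimension $m$.

For the lower bounds in parts~1 and~3, take the target $y_r(x)$ and fix $I$. Either method then computes a member of $\Net_s(N,(N+1)B)$, after the embedding, if any, is absorbed into the biases. Thm.~\ref{thm:lower} gives $N\ge(\log\log(1/\epsilon))^c$. \qed

\end{document}
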